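\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\angles}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Complexity Proof for Decentralized Nonsmooth Linear Models}
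\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized Nonsmooth Linear Models}
\institute{}
\maketitle

\begin{abstract}
A linear model with a nonsmooth loss and an entropy regularizer can be fitted
over a network by running an accelerated method on the dual problem. Chezhegov,
Rogozin and Gasnikov stated that $O(1/\sqrt\eps)$ iterations suffice. We give a
short self-contained proof of this rate, in which Jensen's inequality yields the
consensus multiplier in closed form. Our factor in front of $1/\sqrt\eps$ differs
from the published one. A change is necessary: a two-node example shows that the
published estimate is false if its hidden constant is absolute.
\end{abstract}

\section{Introduction}

This paper is about nonsmooth convex problems whose data are spread over the
nodes of a network. There is no central server, and information travels only
along edges. The cost of a method is measured in communication rounds and local
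computations.

For smooth strongly convex objectives, the optimal costs were found
in~\cite{scaman2017}. For general convex Lipschitz objectives, accuracy $\eps$
takes $\Omega(1/\eps)$ rounds~\cite{scaman2018}. Chezhegov, Rogozin and
Gasnikov~\cite{crg} observed that a $p$-norm loss with an entropy regularizer
permits a faster rate, because the dual problem is smooth up to a simple
composite term.

\smallskip
\noindent\textbf{The original theorem}. The main result of~\cite{crg} (Theorem~2
in the arXiv numbering) is an $O(1/\sqrt\eps)$ bound for the Similar Triangles
Method (STM) on this dual problem; we recall it in~\eqref{eq:claim}. Its proof
imports the convergence theorem for STM and the duality between strong convexity
and smoothness. The central step estimates the dual solution through a saddle
point, its stationarity conditions, and the least nonzero singular value of a
matrix that mixes the data with the network.

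\smallskip
\noindent\textbf{Dual multipliers}. Lan, Lee and Zhou~\cite{lan} bounded the
consensus multiplier through the least nonzero singular value of the network
matrix. Our Lemma~\ref{lem:average} is an explicit form of that idea. Duals of
decentralized linear models are also studied in~\cite{smoothing}, where a bound
on the distance to the dual solution is a hypothesis. We know of no other proof
of the theorem of~\cite{crg}.

\smallskip
\noindent\textbf{Accelerated methods}. Our analysis of STM is the standard
telescoping argument~\cite{tseng,stm}, written out in full. Primal recovery by
averaging follows~\cite{nesterov,stm}. Chebyshev acceleration of communication is
taken from~\cite{scaman2017}, and rescaling the network matrix to match the data
appears in~\cite{affine}.

\smallskip
\noindent\textbf{Our contribution}. We replace the central step of~\cite{crg} by
one application of Jensen's inequality. No saddle point or spectral lower bound
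for the mixed matrix is needed, and no result on duality or convergence is
imported. This proves the rate $O(1/\sqrt\eps)$ for the same algorithm and the
same class of problems, with an explicit constant (Theorem~\ref{thm:main}). The
whole proof is in Section~\ref{sec:stm}.

We do not prove the published estimate with an absolute constant on all
instances, because that statement is false (Proposition~\ref{prop:counter}). We
do recover it, with constant $\sqrt2$, on every instance where the bound on the
dual solution asserted in~\cite{crg} is true.

Section~\ref{sec:split} is a supplement. It derives a primal guarantee, and it
attains the complexities of the second theorem of~\cite{crg} by a deterministic
method. We do not analyze the randomized algorithm of that theorem.

\subsection{Notation}

We write $\Delta_d$ for the probability simplex in $\R^d$, $\one_d$ for the
all-ones vector and $\mI_d$ for the identity matrix. Blocks are stacked by $\col$
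and placed on a diagonal by $\diag$, and $[\bx]_i$ is the $i$-th block of $\bx$.
The Kronecker product is $\otimes$, and $C^\dagger$ is the pseudoinverse of $C$.
A norm without a subscript is Euclidean for vectors and spectral for matrices.
The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$.

\section{Problem and assumptions}

There are $m\ge2$ nodes, and node $i$ stores $A_i\in\R^{n\times d}$ and
$b_i\in\R^n$. With $A=\col[A_1,\dots,A_m]\ne0$, $\bb=\col[b_1,\dots,b_m]$ and
$\theta>0$, the problem is
\begin{equation}\label{eq:primal}
  \min_{x\in\Delta_d} f(x)=\frac1m\norm{Ax-\bb}_p+g(x),
  \qquad g(x)=\theta\angles{x,\log x}.
\end{equation}
Its solution is denoted by $x^*$. A communication round is a multiplication by
$\mW=W\otimes\mI_d$, where $W$ is as follows.

\begin{assumption}
The matrix $W\in\R^{m\times m}$ is symmetric and positive semidefinite, its
kernel is spanned by $\one_m$, and $W_{ij}=0$ for distinct nonadjacent nodes
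$i,j$.
\end{assumption}

Let $\Lambda$ and $\lambda$ be the largest and the least nonzero eigenvalues of
$W$, and let $\chi=\Lambda/\lambda$. Put $\mA=\diag[A_1,\dots,A_m]$, and let
$\sigma$ and $\sigma_+$ be its largest and least nonzero singular values. Our
bounds involve
\[
  L_0=\frac{\sigma^2+\Lambda^2}{\theta},\qquad
  \kappa=1+\frac{\sigma^2}{\lambda^2},\qquad
  \rho=\max\{1,(mn)^{1/2-1/q}\}.
\]
By H\"older's inequality, $\norm{\bs}\le\rho$ on the unit $q$-ball of $\R^{mn}$.

\section{Dual problem}

\subsection{Conjugate functions}

For $t\in\R^d$ define
\[
  g^*(t)=\theta\log\sum_{j=1}^d e^{t_j/\theta},\qquad
  \pi(t)=\nabla g^*(t)=\frac{\exp(t/\theta)}{\one_d^\top\exp(t/\theta)}
  \in\Delta_d.
\]
This is the conjugate of $g$ on the simplex. Indeed, for $x\in\Delta_d$,
\begin{equation}\label{eq:gibbs}
  g^*(t)-\angles{t,x}+g(x)=\theta\sum_{j=1}^d x_j\log\frac{x_j}{\pi_j(t)}\ge0,
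\end{equation}
with equality at $x=\pi(t)$. We need~\eqref{eq:gibbs} only in
Section~\ref{sec:split}.

\subsection{Dual problem formulation}

The dual variable is $\bq=(\bz,\bs)\in\R^{md}\times\R^{mn}$, where $\bz$
corresponds to consensus and $\bs$ to the loss. Put
$\mB\bq=-\mW\bz-\mA^\top\bs$. The dual problem of~\cite{crg} is
\begin{equation}\label{eq:dual}
  \min_{\bq}\Psi(\bq)=H(\bq)+R(\bs),\qquad
  H(\bq)=\angles{\bs,\bb}+\sum_{i=1}^m g^*([\mB\bq]_i).
\end{equation}
In its \emph{constrained} form, $R$ is the indicator function of the unit
$q$-ball. In its \emph{regularized} form, $R(\bs)=\nu\norm{\bs}_q^q$ with $\nu>0$
and $q<\infty$. The two forms are treated as equivalent in~\cite{crg}. Our proof
covers both, with any $\nu$, since it uses only that $R$ is closed and convex
with $R(0)=0$.

With $\bx(\bq)=\col[\pi([\mB\bq]_1),\dots,\pi([\mB\bq]_m)]$ we have
\begin{equation}\label{eq:grad}
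  \nabla H(\bq)=\bigl(-\mW\bx(\bq),\ \bb-\mA\bx(\bq)\bigr).
\end{equation}
A gradient therefore costs two communication rounds. The proximal step for $R$
acts coordinatewise in the regularized form, and also in the constrained form
when $p=1$.

\section{Algorithms and Complexities}

\subsection{Similar Triangles Method}\label{sec:stm}

Algorithm~\ref{alg:stm} is Algorithm~1 of~\cite{crg} with strong convexity
parameter $\mu=0$. The step-size equation is misprinted there, and we take it
from the cited source~\cite{stm}. We start at the origin, from which~\cite{crg}
measures the distance to the solution.

\begin{algorithm}[H]
\caption{STM}\label{alg:stm}
\begin{algorithmic}[1]
\REQUIRE $L\ge L_0$, $\beta_0=0$, $\bq^0=\bu^0=0$.
\FOR{$k=1,\dots,N$}
\STATE Define $\alpha_k>0$ and $\beta_k$ by
  $\beta_k=\beta_{k-1}+\alpha_k=L\alpha_k^2$.
\STATE $\by^k=(\beta_{k-1}\bq^{k-1}+\alpha_k\bu^{k-1})/\beta_k$
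\STATE Let $\ell_k(\bq)=H(\by^k)+\angles{\nabla H(\by^k),\bq-\by^k}+R(\bs)$.
\STATE $\bu^k=\argmin_{\bq}\bigl[\alpha_k\ell_k(\bq)
  +\frac12\norm{\bq-\bu^{k-1}}^2\bigr]$
\STATE $\bq^k=(\beta_{k-1}\bq^{k-1}+\alpha_k\bu^k)/\beta_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bq^*=(\bz^*,\bs^*)$ be a solution of~\eqref{eq:dual}, and let $D$ be the
least norm of a solution. Then for all $N\ge1$
\[
  \Psi(\bq^N)-\Psi(\bq^*)\le\frac{2LD^2}{N^2}
  \qquad\text{and}\qquad D^2\le\kappa\norm{\bs^*}^2.
\]
In particular, Algorithm~\ref{alg:stm} with $L=L_0$ has accuracy $\eps$
for~\eqref{eq:dual} as soon as
\begin{equation}\label{eq:count}
  N\ge\left(\frac{2(\sigma^2+\Lambda^2)(\sigma^2+\lambda^2)\norm{\bs^*}^2}
  {\theta\lambda^2\eps}\right)^{1/2}.
\end{equation}
\end{theorem}

In the constrained form, and in any regularized form equivalent to it, we have
$\norm{\bs^*}\le\rho$. The count~\eqref{eq:count} is then bounded in terms of the
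input alone. The proof in~\cite{crg} uses $L=mL_0$ and aims at dual accuracy
$m\eps$, which leads to the same count.

For comparison, the number of iterations stated in~\cite[Theorem~2]{crg} is
\begin{equation}\label{eq:claim}
  O\left(\Bigl(\frac{L_0R_{dual}^2}{\eps}\Bigr)^{1/2}\right),\qquad
  R_{dual}^2=\frac{\theta^2m\norm{\log x^*+\one_d}^2}
  {\min\{\sigma_+^2,\lambda^2\}}.
\end{equation}
Here $R_{dual}>0$, since $e^{-1}\one_d\notin\Delta_d$. Theorem~\ref{thm:main}
thus gives~\eqref{eq:claim} on every instance, with hidden constant
$\sqrt2D/R_{dual}$. This constant is at most $\sqrt2$ whenever the inequality
$D\le R_{dual}$, asserted in~\cite[Lemma~2]{crg}, holds.
Section~\ref{sec:counter} shows that no absolute constant works in general.

The proof consists of three lemmas. The first one is a direct differentiation.

\begin{lemma}\label{lem:smooth}
We have $0\preceq\nabla^2H\preceq L_0\mI$ everywhere.
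\end{lemma}
\begin{proof}
The quantity
$\theta\,v^\top\nabla^2g^*(t)v=\sum_j\pi_j(t)v_j^2-(\sum_j\pi_j(t)v_j)^2$
is a variance, so it lies in $[0,\norm{v}^2]$. Hence
$0\preceq\nabla^2H\preceq\mB^\top\mB/\theta$. Finally,
$\norm{\mB}^2=\norm{\mW^2+\mA^\top\mA}\le\Lambda^2+\sigma^2$.\qed
\end{proof}

The second lemma is the main point. The variable $\bz$ only redistributes the
arguments of $g^*$ among the nodes, and its best choice makes them equal.

\begin{lemma}\label{lem:average}
Put $\bq(\bs)=(-\mW^\dagger\mA^\top\bs,\ \bs)$. Every block of $\mB\bq(\bs)$
equals $-\frac1mA^\top\bs$, and
\[
  \Psi(\bq(\bs))\le\Psi(\bz,\bs)\ \text{ for all }\bz,\qquad
  \norm{\bq(\bs)}^2\le\kappa\norm{\bs}^2.
\]
\end{lemma}
\begin{proof}
The matrix $\mI-\mW\mW^\dagger$ is the orthogonal projector onto $\ker\mW$, so it
replaces each block by the mean of all blocks. This gives the first claim,
because $\mB\bq(\bs)=-(\mI-\mW\mW^\dagger)\mA^\top\bs$. For any $\bz$, the blocks
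of $\mW\bz$ sum to zero, so Jensen's inequality yields
\[
  H(\bz,\bs)\ge\angles{\bs,\bb}+m\,g^*\bigl(-\tfrac1mA^\top\bs\bigr)
  =H(\bq(\bs)).
\]
The term $R(\bs)$ does not depend on $\bz$. The norm bound follows from
$\norm{\mW^\dagger\mA^\top}\le\sigma/\lambda$.\qed
\end{proof}

Thus~\eqref{eq:dual} reduces to a problem in $\bs$ alone. It has a solution in
the constrained form by compactness, and in the regularized form with $q>1$
because $R$ grows superlinearly. For the regularized form with $q=1$, existence
is a hypothesis, as in~\cite{crg}.

The third lemma is the usual estimate for STM.

\begin{lemma}\label{lem:stm}
For all $\bq$ and $N\ge1$,
\[
  \beta_N\Psi(\bq^N)\le\sum_{k=1}^N\alpha_k\ell_k(\bq)+\frac12\norm{\bq}^2,
  \qquad \frac{N^2}{4L}\le\beta_N\le\frac{N^2}{L}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth},
$\ell_k\le\Psi\le\ell_k+\frac L2\norm{\cdot-\by^k}^2$. Since
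$\bq^k-\by^k=\frac{\alpha_k}{\beta_k}(\bu^k-\bu^{k-1})$ and
$L\alpha_k^2=\beta_k$, we get
\begin{align*}
  \beta_k\Psi(\bq^k)
  &\le\beta_k\ell_k(\bq^k)+\tfrac12\norm{\bu^k-\bu^{k-1}}^2\\
  &\le\beta_{k-1}\Psi(\bq^{k-1})+\alpha_k\ell_k(\bu^k)
     +\tfrac12\norm{\bu^k-\bu^{k-1}}^2\\
  &\le\beta_{k-1}\Psi(\bq^{k-1})+\alpha_k\ell_k(\bq)
     +\tfrac12\norm{\bq-\bu^{k-1}}^2-\tfrac12\norm{\bq-\bu^k}^2.
\end{align*}
The second line uses the convexity of $\ell_k$ and $\ell_k\le\Psi$. The third
holds because $\bu^k$ minimizes a $1$-strongly convex function. Summing over $k$
proves the first claim. For the second, sum the increments
\[
  \sqrt{\beta_k}-\sqrt{\beta_{k-1}}
  =\frac{\alpha_k}{\sqrt{\beta_k}+\sqrt{\beta_{k-1}}}
  \in\Bigl[\frac1{2\sqrt L},\frac1{\sqrt L}\Bigr]
\]
over $k=1,\dots,N$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}.
Apply Lemma~\ref{lem:stm} at a solution of norm $D$. Since $\ell_k\le\Psi$ and
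$\sum_k\alpha_k=\beta_N$, the error is at most $D^2/(2\beta_N)\le2LD^2/N^2$. By
Lemma~\ref{lem:average}, $\bq(\bs^*)$ is a solution, so
$D^2\le\kappa\norm{\bs^*}^2$.\qed

\subsection{Dependence on the regularization parameter}\label{sec:counter}

The count~\eqref{eq:count} has $\theta$ in the denominator,
whereas~\eqref{eq:claim} has it in the numerator. The next example shows that the
latter is impossible. Take
\begin{equation}\label{eq:example}
  m=n=d=p=q=2,\quad A_1=A_2=\mI_2,\quad \bb=0,\quad
  W=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{equation}
Then $\sigma=\sigma_+=\Lambda=\lambda=1$ and $L_0=2/\theta$, and
$x^*=(\frac12,\frac12)$ by symmetry. Hence
$L_0R_{dual}^2=8(1-\log2)^2\theta<\theta$, and~\eqref{eq:claim} reads
$O(\sqrt{\theta/\eps})$.

\begin{proposition}\label{prop:counter}
Consider~\eqref{eq:example} with $\theta\le1$, $\eps<1/8$ and any $L\ge L_0$. The
regularized form with $\nu=1/2$ and the constrained form have a common solution.
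To reach accuracy $\eps$, Algorithm~\ref{alg:stm} needs more than $\theta^{-1/2}$
iterations on the former and at least $(8\theta\eps)^{-1/2}$ on the latter.
\end{proposition}
\begin{proof}
Let $\be=\frac12\one_4$, a unit vector. For every $t\in\R$ we have
$\bx(0,t\be)=\be$, so
\[
  H(0,t\be)=2\theta\log2-t,\qquad \nabla H(0,t\be)=(0,-\be).
\]
The point $(0,\be)$ therefore satisfies the optimality condition of both forms.
By induction all iterates lie on this line: $\bu^k=(0,v_k\be)$ and
$\bq^N=(0,t_N\be)$, where $t_N=\beta_N^{-1}\sum_{k\le N}\alpha_kv_k$.
Lemma~\ref{lem:stm} gives $\beta_N\le\theta N^2/2$.

In the regularized form, $v_k=(v_{k-1}+\alpha_k)/(1+\alpha_k)$. Thus
$0\le v_k\le\beta_k$ and $t_N\le\theta N^2/2$. The error equals $(1-t_N)^2/2$,
which is at least $1/8$ while $N\le\theta^{-1/2}$.

In the constrained form, $v_k=\min\{1,\beta_k\}$ and the error equals $1-t_N$.
Since $\beta_1=1/L\le1/2$, there is a last index $J\ge1$ with $\beta_J\le1/2$.
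From $\sqrt{\beta_{J+1}}\le\sqrt{\beta_J}+L^{-1/2}\le2\sqrt{\beta_J}$ we get
$\beta_J>1/8$. For $N\le J$ the error is at least $1/2$. For $N>J$, the terms
with $k\le J$ give $1-t_N\ge\beta_J/(2\beta_N)\ge1/(8\theta N^2)$.\qed
\end{proof}

Now let $\theta\to0$ with $\eps=\theta^{3/2}$. Estimate~\eqref{eq:claim} allows
$O(\theta^{-1/4})$ iterations, but more than $\theta^{-1/2}$ are needed. The same
holds for target accuracy $m\eps$. On the constrained form,
\eqref{eq:count} equals $\sqrt{8/(\theta\eps)}$, so Theorem~\ref{thm:main} is
sharp there up to a factor of $8$.

The error in~\cite{crg} lies in its Lemma~2. The stationarity condition used
there, $[\mB\bq^*]_i=\theta(\log x^*+\one_d)$, omits the multiplier of the simplex
constraint. In our example $D=1$, while $R_{dual}<\theta$.

\subsection{Primal recovery and separate complexities}\label{sec:split}

The same lemmas control problem~\eqref{eq:primal}. Let node $i$ keep the $i$-th
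block $\bar x_i$ of
\[
  \bar\bx=\frac1{\beta_N}\sum_{k=1}^N\alpha_k\bx(\by^k),
  \qquad\text{and put}\qquad \hat x=\frac1m\sum_{i=1}^m\bar x_i.
\]
If $\hat x$ itself is wanted, it can be computed at the end by one pass up and
down a spanning tree.

\begin{theorem}\label{thm:primal}
Consider the constrained form, or a regularized form that has a solution with
$\norm{\bs^*}_q=1$. Then
\begin{equation}\label{eq:primalgap}
  f(\hat x)-f(x^*)+\frac{\theta}{2m}\sum_{i=1}^m\norm{\bar x_i-\hat x}^2
  \le\frac{2L\kappa\rho^2}{mN^2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\cL(\bx,\bq)=\angles{\bs,\bb}+\angles{\mB\bq,\bx}-\sum_ig([\bx]_i)$ for
$\bx\in\Delta_d^m$. This function is concave in $\bx$. By~\eqref{eq:gibbs}
and~\eqref{eq:grad}, $\cL(\bx,\bq)\le H(\bq)$ and
$\ell_k(\bq)=\cL(\bx(\by^k),\bq)+R(\bs)$.

Choose $\bs$ with $\norm{\bs}_q\le1$ and
$\angles{\bs,A\hat x-\bb}=\norm{A\hat x-\bb}_p$. In both cases
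$R(\bs)\le R(\bs^*)$. Lemma~\ref{lem:stm} at $\bq(\bs)$ and
Lemma~\ref{lem:average} give
\[
  \Psi(\bq^N)-R(\bs)-\frac{2L\kappa\rho^2}{N^2}
  \le\cL(\bar\bx,\bq(\bs))
  =-\norm{A\hat x-\bb}_p-\sum_{i=1}^mg(\bar x_i).
\]
Since $\nabla^2g(x)=\theta\diag(1/x_j)\succeq\theta\mI$ inside the simplex, the
right side is at most $-mf(\hat x)-\frac\theta2\sum_i\norm{\bar x_i-\hat x}^2$.
On the other hand, $\norm{\bs^*}_q\le1$ implies
\[
  \Psi(\bq^N)-R(\bs)\ge H(\bq^*)\ge\cL(\one_m\otimes x^*,\bq^*)\ge-mf(x^*).
\]
Combining the two estimates proves~\eqref{eq:primalgap}.\qed
\end{proof}

To count communication and computation separately, it is enough to change the
network matrix.

\begin{corollary}\label{cor:split}
Let $p=1$ and $N=\lceil\sigma\sqrt{40n/(\theta\eps)}\,\rceil$. Run STM on the
constrained form with $L=4\sigma^2/\theta$ and with $W$ replaced by a suitable
polynomial in $W$. After $N$ local gradient computations and
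$2\lceil\sqrt\chi\,\rceil N$ communication rounds, the dual error is at most
$m\eps$ and the left side of~\eqref{eq:primalgap} is at most $\eps$.
\end{corollary}
\begin{proof}
Let $T_K$ be the Chebyshev polynomial of degree $K=\lceil\sqrt\chi\,\rceil$, and
put
\[
  P(t)=1-\frac{T_K(1+(\lambda-t)/\Lambda)}{T_K(1+1/\chi)}.
\]
We have $|T_K|\le1$ on $[-1,1]$. Also $T_K(1+1/\chi)\ge1+K^2/\chi\ge2$, because
$T_K(1)=1$, $T_K'(1)=K^2$ and $T_K$ is convex on $[1,\infty)$. Hence $P(0)=0$ and
$\frac12\le P\le\frac32$ on $[\lambda,\Lambda]$. The matrix $\sigma P(W)$ thus
has the same kernel as $W$, its other eigenvalues lie in $[\sigma/2,3\sigma/2]$,
and a multiplication by it takes $K$ rounds.

The proofs of Theorems~\ref{thm:main} and~\ref{thm:primal} do not use the
sparsity of $W$. They apply to $\sigma P(W)$ with $L_0\le4\sigma^2/\theta$,
$\kappa\le5$ and $\rho^2=mn$, and then $2L\kappa\rho^2/N^2\le m\eps$.\qed
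\end{proof}

For $p=1$ and failure probability $\delta$, the randomized method
of~\cite[Theorem~3]{crg} is stated to use $\Lambda M$ rounds and $\sigma M$ local
computations, where
\[
  M=\frac{m^{1/4}\log(1/\delta)}{\lambda\sqrt{\theta\eps}}
  \bigl(2\theta^2\norm{\log x^*+\one_d}^2+2n\sigma^2+n\lambda^2\bigr)^{1/2}.
\]
These counts are at least $\chi M_0$ and $M_0$, respectively, with
$M_0=m^{1/4}\log(1/\delta)\,\sigma\sqrt{n/(\theta\eps)}$. Up to rounding and an
absolute constant, Corollary~\ref{cor:split} therefore meets both for
$\delta\le1/2$. It removes the factor $m^{1/4}\log(1/\delta)$ and replaces $\chi$
by $\sqrt\chi$.

\section{Conclusion}

Because all nodes share one regularizer, the optimal consensus multiplier can be
taken to be an explicit linear function of the loss multiplier. This fact and the
standard estimate for STM give the $O(1/\sqrt\eps)$ rate of~\cite{crg}. The
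published dependence on the parameters cannot hold uniformly,
and~\eqref{eq:count} is a valid replacement. The same argument gives primal
accuracy and separate communication and computation bounds without randomization.

\end{document}
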